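\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{ICP initialization within a constant factor of the noise, in almost linear time in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a randomized initialization of the Iterative Closest Point (ICP) algorithm whose guarantee needs no assumption on the shape of the clouds. Take two unlabelled $n$--point clouds in $\R^3$, scaled to unit size, and fix $\delta>0$. In time $O(n^{1+\delta}\varepsilon^{-\delta})$ we find a rigid motion whose closest--point energy is at most $C(\delta)$ times the cost of the best one--to--one least squares alignment, plus $\varepsilon$. With a truncated loss the method also tolerates arbitrary extra points. The time bound is then the same for rotations, and $O(n^{3/2+\delta}\varepsilon^{-\delta})$ for rigid motions. The results extend to every fixed dimension, with larger exponents. The main tool is an entropy argument which shows that most poses in any given family can be scored, to small relative error, without reading the whole clouds.
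\end{abstract}

\section{Introduction}

To register two point clouds is to find a rigid motion that brings one close to the other, when it is not known which points correspond. The standard tool, the ICP algorithm \cite{BM,CM}, only descends locally, so its result depends on the initial pose.

Kolpakov and Werman \cite{KW} obtain that pose by aligning the axes of the two covariance ellipsoids and trying every choice of signs. This is very fast, and they bound the effect of additive noise, multiplicative noise and extra points on the ellipsoids. However, the noise that the method tolerates shrinks with the gaps between the eigenvalues. Let $P_0$ be a centered cloud with a round ellipsoid, $J$ a diagonal matrix with distinct entries, and $O$ a generic rotation. The clouds $(I+tJ)P_0$ and $(I+t\,OJO^{-1})P_0$ differ by an amount of order $t$. Yet for all small $t>0$ the poses tried are $O$ composed with sign changes, and none of them is close to correct.

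We ask whether comparable speed is possible with a guarantee for \emph{every} cloud and every noise level. For a threshold $\theta\in(0,\infty]$ put $\psi(r)=\min(r,\theta)^2$. The two--sided ICP energy is
$$
\En_\theta(X,Y)=\sum_{x\in X}\psi(\dist(x,Y))+\sum_{y\in Y}\psi(\dist(y,X)).
$$
The cost of a partial one--to--one matching between $X$ and $Y$ is the sum of $\psi(|x-y|)$ over its pairs, plus $\theta^2$ for each unmatched point. Let $W_\theta(X,Y)$ be the least cost. For $\theta=\infty$ all points must be matched.

Below, $d\ge2$ and $\delta>0$ are fixed, and $\varepsilon\in(0,1)$ is an input. The clouds $P,Q\subset\R^d$ are nonempty, have at most $n$ points each, and are scaled to lie in the ball of radius $1/2$ about the origin. We count unit--cost operations on real numbers, including floor, roots, logarithms and uniform random draws.

\begin{theorem}\label{main}
Suppose $|P|=|Q|$, and let $\eta^2=\min_g W_\infty(gP,Q)$, the minimum being over rigid motions. A randomized algorithm running in time
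$$O\big((n+n^{(d-1)/2})\,(n/\varepsilon)^{\delta}\big)$$
returns, with probability at least $0.9$, a rigid motion $g$ with
$$\En_\infty(gP,Q)\le C(d,\delta)\,\eta^2+\varepsilon .$$
\end{theorem}

If $Q$ is a moved and relabelled copy of $P$ plus noise, then $\eta^2$ is at most the squared Frobenius norm of the noise. For $d=3$ the time is almost linear. ICP never increases its own one--sided energy, so the bound also holds for that energy when ICP terminates.

\begin{theorem}\label{clutter}
Let $0<\theta\le1$, and allow $|P|\ne|Q|$. With probability at least $0.9$ one can find $g$ with
$$\En_\theta(gP,Q)\le C(d,\delta)\min_{g^*}W_\theta(g^*P,Q)+\varepsilon$$
(a) in the time of Theorem~\ref{main}, if $g$ and $g^*$ range over rotations about the origin; (b) in time $O(n^{d/2}(n/\varepsilon)^\delta)$, if they range over rigid motions.
\end{theorem}

The closest earlier result is due to Jubran et al.\ \cite{JMKF}. They show that $d$ pairs of points determine a constant--factor approximation, and they enumerate $n^{2d}$ poses. Their benchmark, the least ICP energy, is stronger than ours. But even if one aligns the barycenters and samples the points of one cloud, their approach leaves $n^2$ poses in $\R^3$, and scoring them one by one takes cubic time. For the Hausdorff distance in $\R^3$, a constant factor is achieved in time $O(n^4\log n)$ in \cite{GMO}.

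Branch--and--bound methods \cite{GoICP,DK,OCV} give additive guarantees, with worst--case bounds that grow as a fixed power of the inverse tolerance. The one--to--one problem in the plane was recently solved exactly in time $O(n^5)$ \cite{BCS}. Rotation search under a random noise model is treated in \cite{ARCS}. Without noise, congruence can be tested in time $O(n\log n)$ in $\R^3$ \cite{At}, and in randomized time $O(n^{(d-1)/2}\log n)$ for $d\ge3$ \cite{Ak}. We know of no earlier subquadratic algorithm with the guarantee of Theorem~\ref{main} for $d=3$.

As in \cite{Ak}, we sample coordinate frames from both clouds and use the birthday paradox to obtain two that correspond. As in geometric hashing \cite{LW}, we find these two by hashing the cloud as seen from each frame. Noise creates two difficulties.

First, we need a metric that can be hashed. We construct an $L_4$ metric whose fourth power lies between $\En_\theta$ and $W_\theta$, with no logarithmic loss.

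Second, in $\R^3$ there are about $n$ views, so a hash may look at only a tiny part of each. If the cloud is nearly symmetric, two views differ in just a few unknown places. Lemma~\ref{proposal} locates these places for almost all views at once.

\section{Main algorithm}\label{sec-alg}

Rigid motions preserve orientation; for reflections see Section~\ref{sec-mod}. We call the problem \emph{pinned} if only rotations about the origin are admissible, and \emph{free} otherwise. In both cases $\eta^2$ is the minimum of $W_\theta(gP,Q)$ over admissible $g$.

In Theorem~\ref{main} an optimal motion aligns the barycenters. Hence, after centering, that problem is pinned, with $\theta=\infty$ and both clouds in the unit ball.

\subsection{Parameters}

Let $\ell$ be a large integer, to be fixed in terms of $d$ and $\delta$, and put $k=5\ell$. The letters $C,c$ denote positive constants that depend only on $d$ and $\ell$. Let $M$ be the least power of two with $M^\ell\ge C_0n/\varepsilon$, and put
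$$\Lambda=M^\ell,\qquad \tau=1/\Lambda,\qquad \theta_0=\min(\theta,1).$$
The constant $C_0$ is chosen last, so large that each expression $C\log^C\Lambda$ below is less than $M$. \emph{The exponent in $M^{O(1)}$ will depend only on $d$, and not on $\ell$.} We assume $\theta\ge4/\Lambda$, since otherwise every pose has energy at most $\varepsilon$.

\subsection{The field of a cloud}

Let $\mathcal S$ be the set of powers of two in $[1/\Lambda,\theta_0/2]$. Give $Z=\mathcal S\times\R^d$ the measure that equals $s^{2-d}dz$ on $\{s\}\times\R^d$. With $\phi(u)=(1-|u|^2)_+^k$, define
$$
F_X(s,z)=\Big(1+\sum_{x\in X}\phi\big(\tfrac{z-x}{s}\big)^4\Big)^{1/4},
$$
$$
D(X,Y)=\int_Z|F_X-F_Y|^4,\quad m(X,Y)=D(X,Y)+\tau .
$$
Motions act on the second factor of $Z$, and on functions by $gf=f\circ g^{-1}$. Then $F_{gX}=gF_X$, so $D^{1/4}$ is a pseudometric invariant under motions. From now on $X,X',Y$ denote rigid copies of $P$ or $Q$.

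\subsection{The hash}

For $X,Y$ in the unit ball, let $w_{X,Y}$ be the following measure on $(Z\times\{+,-\})\cup\{*\}$. Its density is $(F_X-F_Y)_+^4$ on the first copy of $Z$ and $(F_Y-F_X)_+^4$ on the second, and it has an atom $\tau$ at $*$. Its total mass is $m(X,Y)$.

Arrange the support in a tree. The children of the root are the leaf $*$ and the cubes $\{s\}\times[-2,2)^d\times\{\pm\}$. Each cube is cut into $M^d$ equal subcubes, and this is done $k$ times in all.

Draw $U$ uniformly from $[0,1)$. Draw independent unit exponential variables $E_{j,i}$, one for each depth $j$ and each position $i$ of a child. Given a measure $w$ of mass $m$, descend from the root, moving at depth $j$ to the child $v_i$ that minimizes $E_{j,i}/w(v_i)$. This path visits a node $v$ with probability $w(v)/m$. Put
$$H(w)=\big(\lfloor\ln m+U\rfloor,\ \text{the leaf reached}\big).$$
Section~\ref{sec-fast} gives a fast procedure $\widehat H$ that usually agrees with $H$.

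\subsection{Frames}

A \emph{tuple} of $P$ is a sequence $(x_0,\dots,x_r)$ with $0\le r\le d-1$ and $x_1,\dots,x_r\in P$. In the pinned case $x_0=0$, and in the free case $x_0\in P$. There are at most $d\,n^A$ tuples, where $A=d-1$ in the pinned case and $A=d$ in the free case.

The \emph{frame} of a tuple is a motion $a$, chosen by a fixed rule, that takes $x_0$ to the origin and the Gram--Schmidt vectors of $x_1-x_0,\dots,x_r-x_0$ to the first $r$ coordinate vectors. For an affinely dependent tuple we take the translation by $-x_0$. The \emph{view} $aP$ lies in the unit ball.

To draw a random tuple, choose $r$ uniformly, choose $x_0$ uniformly in the free case, and choose $x_1,\dots,x_r$ independently from the distribution $\sigma_P$ of Lemma~\ref{anchors}. Call the resulting distribution $p$, and define $q$ in the same way for $Q$. We write $a$ for frames of $P$ and $b$ for frames of $Q$. A pair of frames gives the candidate motion $b^{-1}a$.

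\subsection{The search}

Put $N=\lceil M^2n^{A/2}\rceil$ and $T=1+\lceil4000\ln(NM^2)\rceil$. Algorithm~\ref{alg} repeatedly refines a partition of all frames of both clouds into \emph{cells}.

\begin{algorithm}
\caption{Hashed Initialization ({\it H--Init})}\label{alg}
\begin{algorithmic}
\State Compute $\sigma_P,\sigma_Q$; \ $\Gamma\gets\{\mathrm{id}\}$
\For{each of $CM$ independent trials}
 \State Put all frames in one active cell
 \For{rounds $i=1,\dots,T$}
  \State Draw $N$ fresh frames from $p$
  \State Freeze each active cell that contains none of them
  \State In each other active cell, call the first its pivot $a_0$
  \State Split it by $\widehat H(w_{aP,a_0P})$, resp.\ $\widehat H(w_{bQ,a_0P})$
 \EndFor
 \State Draw lists $L_P,L_Q$ of $\mathrm{Poisson}(N)$ frames from $p,q$
 \For{$b\in L_Q$}
  \State Add $b^{-1}a_0$ to $\Gamma$ for each pivot $a_0$ that $b$ met
  \State If $b$ is in a frozen cell, add $b^{-1}a$ for all $a\in L_P$ there
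 \EndFor
\EndFor
\State \Return $\mathrm{Select}(\Gamma)$ \Comment{Lemma~\ref{select}}
\end{algorithmic}
\end{algorithm}

Each round uses fresh randomness, which is shared by all frames. A cell is named by its sequence of hash values, and a frozen cell is never split again. We store only the pivots and the data of $\widehat H$. The cell of a given frame is found by replaying the rounds.

\section{Robustness to noise}

\subsection{The field}

\begin{lemma}\label{sandwich}
$D(X,Y)\le C\,W_\theta(X,Y)$ and $\En_{\theta_0}(X,Y)\le C\,m(X,Y)$. Also $D(X,Y)\le Cn$.
\end{lemma}

\begin{proof}
Write $\phi_x=\phi((z-x)/s)$. The value of $F_X$ is the $\ell_4$ norm of the vector $(1,(\phi_x)_x)$. So, for any partial matching,
$$
|F_X-F_Y|^4\le\sum_{\text{pairs}}|\phi_x-\phi_y|^4+\sum_{\text{unmatched}}\phi_x^4 .
$$
The function $\phi$ is bounded, Lipschitz, and supported in the unit ball. Hence a pair at distance $r$ contributes at most
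$$C\sum_{s\in\mathcal S}s^2\min(1,r/s)^4\le C\psi(r)$$
to the integral. The terms decay geometrically on both sides of $s=r$, which is the reason for using a fourth power. An unmatched point contributes at most $C\sum_s s^2\le C\theta_0^2$. This proves the first and the last claim.

For $x\in X$ put $r_x=\min(\dist(x,Y),\theta_0)$. The points with $r_x<2/\Lambda$ contribute at most $4\tau$ to $\sum r_x^2$. Assign to each other point the scale $s_x\in\mathcal S$ with $2s_x\le r_x<4s_x$. At that scale, on a ball of radius $cs_x$ about $x$, we have $\phi_x^4\ge1/2$ and $F_Y=1$. At a point of $Z$ covered by $j$ such balls,
$$|F_X-F_Y|^4\ge\big((1+j/2)^{1/4}-1\big)^4\ge cj .$$
Integration gives $D(X,Y)\ge c\sum s_x^2$. The same argument applies with $X$ and $Y$ exchanged.
\end{proof}

\subsection{The hash}

The race between exponential variables is a known way to sample consistently \cite{MJ}. We need the following form.

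\begin{lemma}\label{race}
Let $w,w'$ have masses $m,m'>0$, and let $\Delta=\sum|w(v)-w'(v)|$, summed over the leaves. Then
$$
\frac{\Delta}{3\max(m,m')}\le\Prob\big(H(w)\ne H(w')\big)\le\frac{(k+3)\Delta}{m}.
$$
\end{lemma}

\begin{proof}
The first coordinates differ with probability $\min(1,|\ln(m/m')|)$. This lies between $|m-m'|/\max(m,m')$ and $2|m-m'|/m$.

Suppose the children of a node have masses $u_i$ and $u_i'$. If $u_i,u_i'>0$, both races choose child $i$ with probability
$$
\Big(\sum_j\max\Big(\frac{u_j}{u_i},\frac{u_j'}{u_i'}\Big)\Big)^{-1}\ge\frac{\min(u_i,u_i')}{\sum_j\max(u_j,u_j')}.
$$
Thus they disagree with probability at most
\begin{equation}\label{onestep}
\textstyle\sum_i|u_i-u_i'|\big/\sum_iu_i .
\end{equation}
The path of $w$ reaches the node with probability $\sum_iu_i/m$. So each of the $k+1$ depths contributes at most $\Delta/m$ to the probability of a first disagreement. This gives the upper bound.

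The two leaves have laws $w/m$ and $w'/m'$, so they differ with probability at least the total variation distance $V$ between these laws. The lower bound follows from $\Delta\le|m-m'|+2\max(m,m')V$.
\end{proof}

Subtracting a pivot and taking a signed fourth power is the Mazur map technique of near neighbor search \cite{BG,KNT}. It makes $H$ locality sensitive in the sense of \cite{IM}.

\begin{lemma}\label{lsh}
Let $X,X',Y$ lie in the unit ball, and let $\chi$ be the probability that $H(w_{X,Y})\ne H(w_{X',Y})$.

(i) If $D(X,Y)\ge\lambda D(X,X')$ with $\lambda\ge1$, then $\chi\le32(k+3)\lambda^{-1/4}$.

(ii) If $D(X,X')\ge D(X,Y)\ge\tau$, then $\chi\ge c_0:=10^{-3}$.
\end{lemma}

\begin{proof}
Put $h=F_X-F_Y$ and $h'=F_{X'}-F_Y$. Summed over the two signs, the absolute difference of the densities is $f=\big|h|h|^3-h'|h'|^3\big|$, and
$$\tfrac18|h-h'|^4\le f\le4|h-h'|\,(|h|+|h-h'|)^3 .$$
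In case (i), H\"older's inequality gives $\Delta\le\int f\le32\lambda^{-1/4}D(X,Y)$, and Lemma~\ref{race} applies.

For (ii), note that the fields are at most $2n^{1/4}$ and are $Cn^{1/4}\Lambda$--Lipschitz in $z$. So the densities vary by at most $Cn\Lambda M^{-k}$ on a leaf. The leaves that meet their supports have total measure at most $Cn$. Therefore
$$\Delta\ge\textstyle\int f-Cn^2\Lambda^{-4}\ge\frac18D(X,X')-\frac{\tau}{16}\ge\frac1{16}D(X,X').$$
By the triangle inequality, both masses are at most $17D(X,X')$. Lemma~\ref{race} gives $\chi\ge1/816$.
\end{proof}

\section{Choice of frames in the presence of extra points}

A point fixes a direction well if it is far from the flat spanned by the points chosen before it. Covariance ellipsoids detect such points for all flats at once. To keep a few remote extra points from dominating, we take the ellipsoids of random subsets, a device from \cite{MMWY}.

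For a flat $V$ and $\alpha>0$, the \emph{weight} of a point $x$ is $\psi(\alpha\,\dist(x,V))$. Its \emph{share} is its weight divided by the total weight of its cloud, when that total is positive.

\begin{lemma}\label{anchors}
In time $nM^{O(1)}$ one can compute a distribution $\sigma_P$ on $P$ that has the following property with probability at least $0.99$. For every flat spanned by a tuple, every $\alpha>0$ and every $x\in P$, the probability $\sigma_P(x)$ is at least $c/\log^2\Lambda$ times the share of $x$. The same holds for $Q$.
\end{lemma}

\begin{proof}
For each $0\le j\le\log_2(8n)$, repeat the following $C\log\Lambda$ times. Throw the points independently into $2^j$ buckets. Put $\tilde x=(x,1)$, and give $x$ the score $\tilde x^t(\sum_y\tilde y\tilde y^t)^+\tilde x$. Here $y$ runs over the bucket of $x$, and $+$ denotes the pseudoinverse. The score equals the maximum of $f(x)^2/\sum_yf(y)^2$ over affine functions $f$, and the scores in a bucket sum to at most $d+1$. Normalize the scores to a probability distribution on $P$. Let $\sigma_P$ be the average of all these distributions and the uniform one.

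Fix $V$ and $x$, and write $\rho=\dist(\cdot,V)$. It suffices to treat one $\alpha$ for which the share $u$ of $x$ is at least half its supremum. If $u\le1/n$, the uniform part is enough.

Otherwise take $2^j\in[4/u,8/u)$. By Markov's inequality, with probability at least $3/4$ the other points in the bucket together weigh less than $x$. Then none of their weights is truncated, and $\sum_y\rho(y)^2\le2\rho(x)^2$. Since $\rho^2$ is a sum of squares of affine functions, the score of $x$ is at least $1/2$. After normalization it is at least $cu$. Some repetition succeeds except with probability $4^{-C\log\Lambda}$, and there are at most $d\,n^{d+1}$ pairs $(V,x)$.
\end{proof}

Put $t^2=\eta^2+\tau$. In the free case we assume $\theta^2(|P|+|Q|)>100t^2$. Otherwise every motion has $W_\theta\le100t^2$, and since $\En_\theta\le2W_\theta$ there is nothing to prove.

Fix an optimal motion and an optimal matching. A tuple $\omega$ of matched points of $P$ has a partner tuple $\omega'$ of $Q$. The next lemma adapts the witness argument of \cite{JMKF} to independent sampling from the two clouds.

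\begin{lemma}\label{witness}
Suppose $\sigma_P,\sigma_Q$ have the property of Lemma~\ref{anchors}. Then there is a set $\Omega$ of such tuples with
$$\sum_{\omega\in\Omega}\min(p(\omega),q(\omega'))\ge\mu:=c/\log^{2d}\Lambda$$
for which the frames $a,b$ of $\omega,\omega'$ satisfy $D(aP,bQ)\le Ct^2$.
\end{lemma}

\begin{proof}
Let $e(g)^2$ be the cost of the fixed matching at the pose $g$. As $\sqrt\psi$ is increasing and subadditive,
\begin{equation}\label{move}
e(hg)\le e(g)+\Big(\sum_{x\in P}\psi(|hgx-gx|)\Big)^{1/2}.
\end{equation}
We grow partner tuples $(x_0,\dots,x_r)$ and $(y_0,\dots,y_r)$. Along with them we keep a motion $g$ that takes $x_0$ to $y_0$, takes the first Gram--Schmidt system to the second, and satisfies $e(g)\le u:=5\cdot7^rt$.

In the pinned case we start with the optimal rotation. In the free case put $n'=|P|+|Q|$. At the optimum, at most $n'/100$ points are unmatched, and at most $n'/10$ pairs cost more than $10t^2/n'$. So at least $n'/3$ pairs cost at most that much. Any of them can serve as $(x_0,y_0)$: translate to make its points coincide, and use (\ref{move}).

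For the inductive step, let $V$ be the flat spanned by $y_0,\dots,y_r$, and put $\rho(x)=\dist(gx,V)$. Write $b^{-1}a=hg$, so that $h$ fixes $V$ pointwise. If $r=d-1$, then $h$ is the identity. If $\sum_x\psi(\rho(x))\le36u^2$, then $e(hg)\le13u$, because $h$ moves $gx$ by at most $2\rho(x)$. In both cases we stop and put the tuple in $\Omega$. Lemma~\ref{sandwich} gives $D(aP,bQ)\le Ct^2$.

Otherwise choose $\alpha\in(0,1)$ with $\sum_x\psi(\alpha\rho(x))=36u^2$. Call $x$ \emph{good} if it has a partner $y$ and
$$16\,\psi(|gx-y|)<\psi(\alpha\rho(x)).$$
The other points weigh at most $16u^2$ in total, so the good points have total share at least $1/2$.

A good point satisfies $|gx-y|<\alpha\rho(x)/4$. Hence the unit normals from $V$ towards $gx$ and towards $y$ differ by at most $\alpha$. Since $V$ has codimension at least two, a rotation $h'$ about $V$ takes the first normal to the second while moving each point by at most $\alpha$ times its distance from $V$. By (\ref{move}), $e(h'g)\le7u$. So we may append $x$ and $y$ to the tuples.

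We have $\dist(y,V)\ge3\rho(x)/4$. By the triangle inequality, the total weight of $Q$ is at most $(6u+u)^2$. So the share of $y$ is at least a constant times the share of $x$. Thus $\min(\sigma_P(x),\sigma_Q(y))$ sums to at least $c/\log^2\Lambda$ over the good points. There are at most $d-1$ steps, and the choices of $r$ and $x_0$ cost a further factor of at most $3d$.
\end{proof}

\section{Fast evaluation of poses}\label{sec-fast}

\subsection{One pose in almost linear time}

A \emph{step function} on $Z$ is a function that, at each scale $s$, is constant on the grid cubes of side $s/M$.

\begin{lemma}\label{eval}
(i) After preprocessing in time $nM^{O(1)}$, any value of $F_X$ can be computed in time $M^{O(1)}$ with error at most $CnM^{-4k}$. There is no error where $F_X=1$.

(ii) In time $nM^{O(1)}$ one can compute a nonzero step function $B_{X,Y}\ge|F_X-F_Y|^4$ such that $\overline m(X,Y):=\tau+\int B_{X,Y}$ lies between $m(X,Y)$ and $C_1m(X,Y)$, for a constant $C_1$.
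\end{lemma}

\begin{proof}
(i) For each occupied grid cube, store the moments of its points up to degree $8k$. Use them to sum the polynomial $(1-|z-x|^2/s^2)^{4k}$ over the points in the cubes that lie inside the ball of radius $s$ about $z$. Each omitted point has $\phi_x^4\le(2\sqrt d/M)^{4k}$.

(ii) Rescale to $s=1$, and put $G=F_X^4\ge1$. A derivative of $\phi^4$ of order $j\le k$ is at most $C(1-|u|^2)_+^{4k-j}$ in absolute value. By H\"older's inequality, $|\partial^jG|\le Cn^{j/(4k)}G$. A derivative of $G^{1/4}$ of order $k$ is a bounded combination of terms $G^{1/4}\prod_i(\partial^{j_i}G/G)$ with $\sum j_i=k$. So it is at most $C\sqrt n$.

By Taylor's theorem, on each grid cube $h=F_X-F_Y$ is within $\beta=C\sqrt nM^{-k}$ of a polynomial of degree less than $k$. On such polynomials three norms are equivalent: the supremum on the cube, the normalized $L_4$ norm, and the maximum on a regular $k\times\dots\times k$ array of nodes.

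Let $u$ be the largest computed value of $|h|$ at the nodes. Put $B_{X,Y}=C(u+\beta)^4$ on each cube within distance $s$ of $X\cup Y$, and $0$ elsewhere. These cubes have total measure at most $Cn$. Hence $B_{X,Y}\ge h^4$, and $\int B_{X,Y}\le C(D(X,Y)+n\beta^4)\le C\,m(X,Y)$.
\end{proof}

\subsection{Where the views differ}

Uniform sampling cannot estimate a small discrepancy that is concentrated in a few places. We show that three fixed distributions, one of which moves with the pose, cover the discrepancy of almost every pose in a given family. The reason is that a random walk on the group of motions has little room to gain entropy, so at some time it must be roughly invariant under its own steps. This use of entropy increments goes back to the theory of random walks on groups \cite{KV}.

\begin{lemma}\label{proposal}
Let $X,Y\in\{P,Q\}$. Let $\mathcal D$ be any distribution on motions $\gamma$ with $|\gamma0|\le2$, and put $m_\gamma=m(\gamma X,Y)$. From $M^{O(1)}$ samples of $\mathcal D$, in time $nM^{O(1)}$, one can construct a motion $\gamma_0$ and step probability densities $\pi_1,\pi_2$ on $Z$ with the following property. Put
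$$\pi_\gamma=\tfrac13(\gamma\pi_1+\gamma_0\pi_1+\pi_2),$$
$$e_\gamma=\frac1{m_\gamma}\int_Z\big(|F_{\gamma X}-F_Y|^4-Km_\gamma\pi_\gamma\big)_+ ,$$
for a suitable $K=M^{O(1)}$. Then $\E\,e_\gamma\le M^{-3}$, where the mean is over the construction and an independent $\gamma\sim\mathcal D$.
\end{lemma}

\begin{proof}
\emph{A base pose.} Among $M^4$ samples, let $\gamma_0$ minimize $\overline m(\gamma_0X,Y)$. Let $\pi_2$ be $B_{\gamma_0X,Y}$, normalized. Put $\xi=\gamma_0^{-1}\gamma$. Except with probability $M^{-4}$ we have $\overline m(\gamma_0X,Y)\le\overline m(\gamma X,Y)$. In that case the triangle inequality gives
\begin{equation}\label{base}
\overline m(\gamma_0X,Y)\le Cm_\gamma,\qquad\overline m(\xi X,X)\le Cm_\gamma .
\end{equation}
From now on we condition on $\gamma_0$.

\emph{The walks.} Let $\kappa$ range over the $O(\log\Lambda)$ powers of two between $\tau$ and $Cn$. Put $\xi^\kappa=\xi$ if $\overline m(\xi X,X)\le\kappa$, and $\xi^\kappa=\mathrm{id}$ otherwise.

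Let $\Xi_0$ be the Cayley transform of a skew matrix, followed by a translation, with all parameters independent and uniform in $[-\tau,\tau]$. For $1\le j\le L:=M^5$, put $\Xi_j=\xi_j^\kappa\,\Xi_{j-1}$, where the $\xi_j$ are independent copies of $\xi$. Lemma~\ref{sandwich} gives $D(\Xi_0X,X)\le C\tau$. By the triangle inequality, $D(\Xi_jX,X)\le CL^4\kappa$.

Run $M$ independent walks, and let $B_\kappa$ be the sum of $B_{\Xi_jX,X}$ over all walks and all $0\le j\le L$. Then
\begin{equation}\label{mass}
\textstyle\int B_\kappa\le M^{O(1)}\kappa .
\end{equation}
Let $\pi_1$ be the average over $\kappa$ of the normalized functions $B_\kappa$.

\emph{Entropy.} Let $\mathsf h$ denote differential entropy with respect to Haar measure on the group of motions. The density of $\Xi_0$ is at most $\Lambda^C$. Each $\Xi_j$ has $|\Xi_j0|\le4L+1$, and so lies in a set of Haar measure at most $\Lambda^C$. Thus all the entropies are finite, and $\mathsf h(\Xi_L)-\mathsf h(\Xi_0)\le C\log\Lambda$.

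Left translation preserves entropy. Hence
$$\mathsf h(\Xi_{j+1})-\mathsf h(\Xi_j)=\E_\xi\,\mathrm{KL}\big(\xi^\kappa\Xi_j\,\big\|\,\Xi_{j+1}\big),$$
where the divergence is between the two laws, with $\xi$ fixed. For some $j=j(\kappa)<L$, this is at most $C\log\Lambda/L$. Apply the inequalities of Markov and Pinsker, and a union bound over $\kappa$. Except for a set of $\xi$ of probability $M^{-4}$, we obtain for all $\kappa$
\begin{equation}\label{tv}
\mathrm{TV}\big(\xi^\kappa\Xi_{j(\kappa)},\,\Xi_{j(\kappa)+1}\big)\le\tfrac12 .
\end{equation}

\emph{Domination.} Fix $\gamma$ that satisfies (\ref{base}) and (\ref{tv}). Take the least $\kappa\ge\overline m(\xi X,X)$, so that $\xi^\kappa=\xi$ and $\kappa\le Cm_\gamma$. Write $j=j(\kappa)$. Fix $z\in Z$, and put
$$u=F_X(z),\qquad u'=F_X(\xi^{-1}z)=F_{\xi X}(z).$$
By (\ref{tv}), the laws of the random numbers
$$V=F_{\Xi_{j+1}X}(z),\qquad V'=F_{\Xi_jX}(\xi^{-1}z)$$
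are within $1/2$ in total variation. The open intervals of radius $|u-u'|/2$ about $u$ and $u'$ are disjoint. So one of the events
$$|V-u|\ge\tfrac12|u-u'|,\qquad|V'-u'|\ge\tfrac12|u-u'|$$
has probability at least $1/4$. The first implies $16B_{\Xi_{j+1}X,X}(z)\ge|u-u'|^4$. The second implies $16B_{\Xi_jX,X}(\xi^{-1}z)\ge|u-u'|^4$. As there are $M$ independent walks,
$$|F_{\xi X}-F_X|^4\le16\,(B_\kappa+\xi B_\kappa)$$
holds at $z$ except with probability $(3/4)^M$.

Apply $\gamma_0$ and use $(x+y)^4\le8(x^4+y^4)$. At each point of $Z$, with the same probability,
$$|F_{\gamma X}-F_Y|^4\le128\,(\gamma_0B_\kappa+\gamma B_\kappa)+8B_{\gamma_0X,Y}.$$
By (\ref{base}) and (\ref{mass}), the right side is at most $Km_\gamma\pi_\gamma$. So for this $\gamma$ the mean of $e_\gamma$ is at most $(3/4)^M$. Since always $e_\gamma\le1$, we get $\E\,e_\gamma\le2M^{-4}+(3/4)^M\le M^{-3}$.
\end{proof}

\subsection{Hashing without reading the clouds}

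\begin{lemma}\label{fast}
Given the data of Lemma~\ref{proposal} and a motion $\gamma$, one can compute in time $M^{O(1)}$ a random estimate $\widehat m>0$ with
$$\E\,\widehat m\le2m_\gamma,\qquad\E|\widehat m-m_\gamma|\le C(e_\gamma+M^{-3})\,m_\gamma .$$
Suppose also that $a_0\gamma X$ and $a_0Y$ lie in the unit ball, and let $w=w_{a_0\gamma X,a_0Y}$. Then in the same time one can compute a value $\widehat H(w)$ with
$$\Prob\big(\widehat H(w)\ne H(w)\big)\le C(e_\gamma+M^{-3}).$$
\end{lemma}

\begin{proof}
Put $\pi=a_0\pi_\gamma$. It is a mixture of three rigidly moved step densities. We store each of them in advance in a dyadic tree in its own coordinates.

For a cube $v$ of the hash tree, restrict each component, at the scale of $v$, to those cubes of its own grid that meet $v$ and have the same side as $v$. Call the resulting measure $\pi^v$. For the root put $\pi^v=\pi$. Then $\pi^v=\pi$ on $v$, and the masses $|\pi^v|$ sum to at most $C$ over the nodes of each depth. We can compute $|\pi^v|$, sample from $\pi^v$, and evaluate $\pi$ in time $M^{O(1)}$.

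At a node $v$, draw $R=\lceil K^2M^{2d+6}\rceil$ fresh points $z_i$ from $\pi^v/|\pi^v|$. Estimate the mass of each child $v'$ by
$$\widehat w(v')=\frac{|\pi^v|}{R}\sum_{z_i\in v'}\frac{w(z_i)}{\pi(z_i)} .$$
Here $w(z)$ is the density for the sign of $v'$, computed by Lemma~\ref{eval}(i). The atom at $*$ is known exactly.

The rounding errors of the density have integral at most $M^{-3}\tau$, so they change the estimates at one depth by at most that much in expectation. Split the exact density as $\min(w,Km_\gamma\pi)+f$, where $f$ has integral $e_\gamma m_\gamma$. The estimate of the first part is unbiased, with standard deviation at most $Km_\gamma|\pi^v|/\sqrt R$. The estimate of the second part is nonnegative, with mean at most $\int_{v'}f$. A node has at most $M^d$ children, so summing over the whole tree gives
\begin{equation}\label{total}
\sum_{v'}\E|\widehat w(v')-w(v')|\le C(e_\gamma+M^{-3})\,m_\gamma .
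\end{equation}

Let $\widehat m$ be $\tau$ plus the estimate of the whole integral from the sample at the root. The computation above gives both bounds on $\widehat m$, and does not need the clouds to lie in the unit ball.

Define $\widehat H$ in the same way as $H$, with the same $U$ and $E_{j,i}$, but with estimated masses. It visits at most $k+1$ inner nodes. Bound the probability of a first disagreement by (\ref{onestep}), as in Lemma~\ref{race}, and apply (\ref{total}).
\end{proof}

In each round of Algorithm~\ref{alg}, once the pivots are chosen, we apply Lemma~\ref{proposal} twice with $Y=P$. First, $X=P$ and $\mathcal D$ is the law of $a_0^{-1}a$, where $a\sim p$ and $a_0$ is the pivot of the cell of $a$. Second, $X=Q$ and $\mathcal D$ is the law of $a_0^{-1}b$ for $b\sim q$. A frame in a frozen cell contributes the identity. We sample these laws by drawing fresh frames and replaying the earlier rounds. This completes the definition of the rounds, each of which takes time $(n+N)M^{O(1)}$.

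Say that a frame \emph{errs} in a round if it is hashed and $\widehat H\ne H$ for it. By Lemmas~\ref{proposal} and~\ref{fast}, an independent frame drawn from $p$ or from $q$ errs in a given round with probability at most $\zeta:=CM^{-3}$.

\section{Correctness of the algorithm}

\subsection{A good candidate is listed}

\begin{lemma}\label{trial}
One trial adds at most $2TN$ candidates in expectation. Under the assumption of Lemma~\ref{witness}, with probability at least $c/M$ one of them satisfies $D(\gamma P,Q)\le Ct^2$.
\end{lemma}

\begin{proof}
A frame $b$ meets at most $T$ pivots. Suppose its cell is active and has $p$--mass $x$ at the start of a round. The cell is then frozen with probability $(1-x)^N$, and in that case it receives $Nx$ members of $L_P$ on average. As $Nx(1-x)^N\le1$, the first claim follows.

Let $\nu$ be the probability distribution on $\Omega$ proportional to $r_\omega=\min(p(\omega),q(\omega'))$. Draw $\omega\sim\nu$ independently of the rounds, and let $a,b$ be the frames of $\omega,\omega'$. Their laws are at most $p/\mu$ and $q/\mu$. So each errs in a given round with probability at most $\zeta/\mu$. Let $u=Ct^2\ge\tau$ be the bound on $D(aP,bQ)$ from Lemma~\ref{witness}.

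Since $T\le C\ln M$, there is a constant $\lambda\ge1$ for which $\chi_0=32(k+3)\lambda^{-1/4}$ is less than $1$ and satisfies $(1-\chi_0)^T\ge1/M$. Say that $a$ is \emph{caught} in a round if its cell has a pivot $a_0$ with $D(aP,a_0P)\le\lambda u$.

\emph{The pair survives often enough.} Let $G_i$ be the event that $a$ and $b$ share a cell after round $i$, or that $a$ was caught in a round $j\le i$ at whose start they shared a cell. If $G_{i-1}$ holds and $G_i$ fails, then the two frames had a common pivot with $D(aP,a_0P)>\lambda u$. Moreover, either their values of $H$ differed, or one of them erred. By Lemma~\ref{lsh}(i),
$$\Prob(G_i)\ge(1-\chi_0)\,\Prob(G_{i-1})-2\zeta/\mu .$$
Hence $\Prob(G_T)\ge M^{-1}-M^{-2}$.

\emph{The frame $a$ is almost always caught or frozen.} Call a cell \emph{dirty} in a round if more than a fraction $c_0/4$ of its $p$--mass errs. By Markov's inequality, $a$ lies in a dirty cell in a given round with probability at most $4\zeta/(c_0\mu)$.

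Let $x_i$ be the $p$--mass of the cell of $a$ after round $i$, with $x_0=1$. We set $x_i=0$ instead if, in some round up to $i$, the frame $a$ erred or was caught, or its cell was dirty or frozen.

Condition on $a$, on the earlier rounds, and on the cell of $a$ receiving a pivot in round $i$. The pivot $a_0$ has the law $p$ conditioned on the cell. Let $a'$ be an independent frame with the same law. By symmetry,
$$\Prob\big(D(aP,a'P)\ge D(aP,a_0P)\big)\ge\tfrac12 .$$
On this event, either $a$ is caught, or Lemma~\ref{lsh}(ii) applies. So the probability that $a$ is not caught and that $a,a'$ have the same value of $H$ is at most $1-c_0/2$. If $a$ does not err, each frame in its new cell either has the same value of $H$ or errs. Therefore
$$\E\,x_i\le(1-c_0/2+c_0/4)\,\E\,x_{i-1}.$$

A cell of mass $x$ receives a pivot in round $T$ with probability at most $Nx$. So the probability that $a$ is never caught and never frozen is at most
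$$N(1-c_0/4)^{T-1}+CT\zeta/\mu\le2M^{-2}.$$

\emph{The birthday step.} Call $\omega\in\Omega$ \emph{successful} if $a$ and $b$ end in the same frozen cell, or if $b$ meets a pivot with $D(aP,a_0P)\le\lambda u$. We have shown that success has probability at least $M^{-1}-3M^{-2}\ge1/(2M)$. So, with probability at least $1/(4M)$ over the rounds, the set $\Omega'$ of successful tuples has $\nu(\Omega')\ge1/(4M)$. Then $\sum_{\Omega'}r_\omega\ge\mu/(4M)$.

Fix such an outcome. The lists have independent Poisson sizes, so the events ``$\omega\in L_P$ and $\omega'\in L_Q$'' are independent. Each has probability at least $\min(1,Nr_\omega)^2/4$. Either some $\omega\in\Omega'$ has $Nr_\omega\ge1$, or by the Cauchy--Schwarz inequality these probabilities sum over $\Omega'$ to at least
$$\frac{N^2}{4d\,n^A}\Big(\frac{\mu}{4M}\Big)^2\ge\frac14 .$$
In both cases one of the events occurs with probability at least $1-e^{-1/4}$. The trial then lists either $b^{-1}a$, with $D\le u$, or $b^{-1}a_0$, with $D\le8(\lambda+1)u$.
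\end{proof}

\subsection{A good candidate is selected}

\begin{lemma}\label{select}
Let $\Gamma$ be a nonempty list of at most $\Lambda^C$ motions with $|\gamma0|\le2$. In time $(n+|\Gamma|)M^{O(1)}$ one can find $g\in\Gamma$ such that, with probability at least $0.99$,
$$m(gP,Q)\le16C_1\min_{\gamma\in\Gamma}m(\gamma P,Q).$$
\end{lemma}

\begin{proof}
Make $C\log\Lambda$ passes, stopping early if the list is empty. In each pass, compute $\overline m$ for one uniformly random member of the current list. Let $u$ be the least value of $\overline m$ seen so far. Apply Lemma~\ref{proposal} independently $C\log\Lambda$ times, with $X=P$, $Y=Q$ and the uniform distribution on the current list. By Lemma~\ref{fast}, this gives that many independent estimates $\widehat m$ for each member. Delete the members whose median estimate is at least $u/(2C_1)$. At the end, return the motion that attains $u$.

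An independent uniform member $\gamma$ has $\overline m\ge u$, and hence $m_\gamma\ge u/C_1$, with probability at least $1/2$. By Markov's inequality, its median is below $m_\gamma/2$ with probability at most $CM^{-3}$. So each pass multiplies the expected length by at most $2/3$, and the list is empty at the end with probability at least $0.995$.

Let $\gamma^*$ be a best member. Each of its estimates exceeds $8m_{\gamma^*}$ with probability at most $1/4$. So, with probability at least $0.995$, none of its medians does. When $\gamma^*$ is deleted, we then have $u\le16C_1m_{\gamma^*}$.
\end{proof}

\subsection{Proof of Theorems~\ref{main} and~\ref{clutter}}

Both $\sigma_P$ and $\sigma_Q$ have the property of Lemma~\ref{anchors} with probability at least $0.98$. Given this, by Lemma~\ref{trial}, $CM$ trials list a candidate with $D\le Ct^2$ with probability at least $0.99$. We abort if the total length of the lists $L_P$, $L_Q$ and $\Gamma$ exceeds $100$ times our bound on its mean. This has probability at most $0.01$. By Lemma~\ref{select}, with probability at least $0.9$ the output satisfies
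\begin{equation}\label{final}
m(gP,Q)\le C(\eta^2+\tau).
\end{equation}

Lemma~\ref{sandwich} gives the same bound for $\En_{\theta_0}(gP,Q)$, and $C\tau\le\varepsilon$ when $C_0$ is large. In the pinned case all candidates are rotations. In Theorem~\ref{main}, all distances between $gP$ and $Q$ are therefore at most $2$, so $\En_\infty\le4\En_1$.

The total time is $(n+n^{A/2})M^{O(1)}$. Here $M=O((n/\varepsilon)^{1/\ell})$, and the exponent depends only on $d$. Choosing $\ell$ large in terms of $d$ and $\delta$ gives the stated times. \hfill$\square$

\section{Consequences and possible modifications}\label{sec-mod}

\emph{The noise models of \cite{KW}.} Let $Q$ be a moved and relabelled copy of $P$, with independent errors of standard deviation $\sigma$ in the coordinates. Then $\E\,\eta^2\le dn\sigma^2$. Up to the additive term, Theorem~\ref{main} gives a root mean square closest--point distance of order $\sigma$, with constant probability and for every $P$. Multiplicative errors are covered in the same way, since only the total squared error enters. In Theorem~\ref{clutter}, each extra point raises the benchmark by at most $\theta^2$, wherever it lies.

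\emph{The pose.} On the event (\ref{final}), every admissible $g^*$ satisfies
$$\En_\theta\big((g^*)^{-1}gP,\,P\big)\le C\,W_\theta(g^*P,Q)+\varepsilon .$$
Thus the output differs from the true pose by an approximate symmetry of $P$, at the level of the noise.

For $\theta\le1$ this follows from Lemma~\ref{sandwich} and the triangle inequality for $D^{1/4}$. In Theorem~\ref{main} we may take any rigid motion $g^*$. Let $v$ be the distance between the barycenters of $g^*P$ and $Q$, so that $|P|v^2\le W_\infty(g^*P,Q)$. If $v\le1$, then $\En_\infty\le9\En_1$ for the pair $gP,g^*P$, and the same argument applies. If $v>1$, the energy is at most $18|P|v^2$.

\emph{Separated clouds.} Suppose that $\theta\le1$ and that, within each cloud, the points are at least $\theta$ apart. The pairs at distance less than $\theta/2$ then form a matching of nearest neighbors. So $\En_\theta/2\le W_\theta\le4\En_\theta$ at every pose. In this case Theorem~\ref{clutter} approximates both $\min\En_\theta$ and $\min W_\theta$ within a constant factor, up to an additive $4\varepsilon$.

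\emph{Reflections.} To allow all orthogonal maps, run the algorithm also on a mirror image of $P$, and keep the output with the smaller $\overline m$.

\section{Conclusion}

Two clouds of equal size in $\R^3$ can be preregistered in almost linear time so that the ICP energy is within a constant factor of the noise, up to an arbitrarily small polynomial additive term. No eigenvalue gap, asymmetry or sampling condition is needed. The result is asymptotic: our constants are large, and we have not implemented the algorithm.

For general clouds, the guarantee compares the closest--point energy of the output with the optimal one--to--one cost. We do not prove that the one--to--one cost of the output is itself nearly optimal. We also leave open whether the exponent $3/2$, for rigid motions in $\R^3$ with extra points, can be lowered to $1$ for all clouds.

\end{document}
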